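\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sign}{sign}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{G_\infty}

\title{InFOCUS: Optimal Regret by Moving Attraction Inside the Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FOCUS optimizer combines the fixed-size steps of Signum with an attraction toward averaged parameters. Liu, Liu and Gore state an $O(\sqrt T)$ regret bound for it when momentum and attraction both decay geometrically. That bound is false, and we prove that FOCUS has linear regret under every deterministic schedule with attraction strength bounded below one. We then show that moving the attraction inside the sign gives the minimax regret $O(\G D\sqrt{dT})$ on every bounded convex domain, with constant attraction and momentum tending to one. The new optimizer is deterministic and keeps the two buffers and fixed-size steps of FOCUS. With momentum $\beta$, its long-run regret per round is $\Theta(1-\beta)$, which is optimal among all trajectory-dependent attraction laws. For methods that read only the sign of the momentum, the best value has order $1/\ln\frac1{1-\beta}$, and we find its exact leading constant. Momentum and attraction thus both have a provable role in the worst case.
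\end{abstract}

\section{Introduction}

Sign-based optimizers are attractive for language model training because their steps do not shrink when gradients are noisy. Signum \citep{bernstein} moves each coordinate against the sign of its momentum $m_t$. FOCUS \citep{focus} adds a pull toward an exponential moving average (EMA) $\hat\theta_t$ of the parameters:
\begin{equation}\label{eq:focus}
m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad
\theta_{t+1}=\theta_t-\eta_t\big(\sign(m_t)+\gamma_t\sign(\theta_t-\hat\theta_t)\big).
\end{equation}

The main theorem of \citet{focus} concerns online convex optimization with $\eta_t=\eta/\sqrt t$, $\beta_{1,t}=\beta_1\lambda_\beta^t$ and $\gamma_t=\gamma\lambda_\gamma^t$, where $\lambda_\beta,\lambda_\gamma<1$. Up to terms independent of $T$, it asserts the regret bound
\begin{equation}\label{eq:claim}
\frac{\G}{1-\beta_1}\Big(\frac{dD_\infty^2}{2\eta}+(1+|\gamma|)^2d\eta\Big)\sqrt T .
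\end{equation}
Its authors suggest that the two decay assumptions might be unnecessary. They also observe that their analysis shows no benefit from either momentum or attraction.

We address both points. In Section~\ref{sec:method} we explain why \eqref{eq:claim} fails and introduce InFOCUS, whose step is
\[
\theta_{t+1}=\theta_t-\eta_t\sign\big(m_t+\gamma_t(\theta_t-\hat\theta_t)\big).
\]
Section~\ref{sec:theory} states its regret bound and three results on what other updates can achieve. We compare with earlier work in Section~\ref{sec:relate} and discuss the scope of the results in Section~\ref{sec:discuss}. All proofs are in the appendices.

Our first contribution is an \textbf{optimal regret bound}. It needs neither decay assumption, has no factor $1/(1-\beta_1)$, replaces $dD_\infty^2$ by the smaller $D^2$, and holds for every loss sequence without randomization. Our second contribution is a \textbf{sharp account of what is necessary}, summarized in Table~\ref{tab:main}. In particular, a change to \eqref{eq:focus} cannot be avoided.

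\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Regret per round & Theorem\\
\midrule
FOCUS or Signum, any schedule with $|\gamma_t|\le\gamma<1$ & at least $(1-\gamma)/300$ & \ref{thm:focus}\\[2pt]
Best method that reads only $\sign(m_t)$ & $\big(\frac{(\ln2)^2}{2}+o(1)\big)\big/\ln\frac1{1-\beta}$ & \ref{thm:outside}\\[2pt]
Any attraction law inside the sign & at least $(1-\beta)/16$ & \ref{thm:inside}\\[2pt]
InFOCUS & at most $1-\beta$ & \ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Worst-case $R(T)/T$ on a cube as $T\to\infty$, with momentum at most $\beta$. The unit is $\G$ times the $\ell_1$ diameter, and $o(1)$ refers to $\beta\to1$.}
\label{tab:main}
\end{table}

\section{Methods}\label{sec:method}

Products, quotients, signs and inequalities of vectors are taken coordinatewise. We set $m_0=0$ and $\sign(0)=1$. No lower bound depends on the convention at zero.

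\subsection{Picture of the attraction}

Suppose that the two EMAs share a decay rate $\beta$ and that $\gamma$ is constant. The point $z_t=\hat\theta_t-m_t/\gamma$ is where momentum and a linear attraction cancel. It satisfies
\[
z_t=z_{t-1}-\frac{1-\beta}{\gamma}\,g_t+(1-\beta)(\theta_t-z_{t-1}).
\]
The InFOCUS step is $-\eta_t\sign(\theta_t-z_t)$, so the parameters chase $z_t$. While they stay close, the last term is small and $z_t$ nearly performs gradient descent. The two buffers of FOCUS therefore contain what is needed to learn. Taking their signs separately discards it.

\subsection{Toy model}

Take $d=1$, $\F=[-2,2]$, $\theta_1=0$, $\eta=1$ and $\beta_1=\gamma=0$ in \eqref{eq:focus}. Use linear losses with slopes $1,-\frac12,1,-\frac12,\dots$. The iterates are partial sums of an alternating series and remain in $[-1,0]$, so no projection is needed. Against the comparator $-2$, rounds $2j-1$ and $2j$ cost
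\[
(\theta_{2j-1}+2)-\tfrac12(\theta_{2j}+2)\ge\tfrac12(\theta_{2j}+2)\ge\tfrac12 .
\]
The regret is at least $T/4$ for even $T$, which contradicts \eqref{eq:claim}. The proof in \citet{focus} telescopes a sum as if $|m_{t,i}|/\eta_t$ were nondecreasing. \citet{reddi} found the analogous gap for Adam, and this type of example is due to them and to \citet{karimireddy}.

\subsection{InFOCUS optimizer}

Algorithm~\ref{alg:in} gives the method on a compact convex set $\F$. When the projection moves the iterate, the parameter average is moved by the same amount. If the iterates stay in $\F$ on their own, as the analysis of \citet{focus} assumes, the last line changes nothing and $\hat\theta_t$ is an ordinary EMA. Like that analysis, ours omits weight decay.

\begin{algorithm}[ht]
\caption{InFOCUS}\label{alg:in}
\begin{algorithmic}
\STATE {\bfseries Input:} $\theta_1\in\F$ and schedules $\eta_t,\beta_{1,t},\beta_{2,t},\gamma_t$. Set $m_0=0$ and $\bar\theta_0=\theta_1$.
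\FOR{$t=1$ {\bfseries to} $T$}
\STATE Receive a subgradient $g_t$ of $L_t$ at $\theta_t$
\STATE $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$
\STATE $\hat\theta_t=\beta_{2,t}\bar\theta_{t-1}+(1-\beta_{2,t})\theta_t$
\STATE $\tilde\theta_{t+1}=\theta_t-\eta_t\sign\big(m_t+\gamma_t(\theta_t-\hat\theta_t)\big)$
\STATE $\theta_{t+1}=\Pi_t(\tilde\theta_{t+1})$ and $\bar\theta_t=\hat\theta_t+\theta_{t+1}-\tilde\theta_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We tune the method as follows. Choose positive nonincreasing scalars $\eta_t$. Choose scalars $\beta_{1,t}\in[0,1)$ whose memory $W_t=1/(1-\beta_{1,t})$ satisfies $W_t\le W_{t-1}+1$. Choose positive nondecreasing vectors $c_t\ge|g_t|$, for example $c_t\equiv\G\mathbf 1$ or a running maximum. Then set
\begin{equation}\label{eq:tune}
\gamma_t=\frac{c_t}{W_t\eta_t},\qquad \beta_{2,t}=\beta_{1,t}\frac{\gamma_{t-1}}{\gamma_t}\quad(t\ge2).
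\end{equation}
These conditions give $0\le\beta_{2,t}\le1$, and the value of $\beta_{2,1}$ is irrelevant. The map $\Pi_t$ is the projection onto $\F$ in the norm $\|v\|_t^2=\sum_ic_{t,i}v_i^2$. It is Euclidean when $c_t\equiv\G\mathbf 1$. The cost of forgetting is measured by
\[
\rho_t=\frac{W_t-1}{W_{t-1}}\in[0,1],\qquad \Lambda_T=\sum_{t=2}^T(1-\rho_t).
\]

\section{Convergence analysis}\label{sec:theory}

We work in the online setting of \citet{zinkevich}. Write $D_1$, $D$ and $D_\infty$ for the diameters of $\F\subset\mathbb R^d$ in the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. Then $D_1\le\sqrt dD\le dD_\infty$, with equality for cubes. A \emph{box} is a product of nondegenerate compact intervals.

\begin{definition}[Protocol and Regret]
In round $t$ the optimizer commits to $\theta_t\in\F$. It then pays $L_t(\theta_t)$ for a convex loss $L_t$ and receives $g_t\in\partial L_t(\theta_t)$ with $\|g_t\|_\infty\le\G$. Its regret is
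\[
R(T)=\sum_{t=1}^TL_t(\theta_t)-\min_{\theta\in\F}\sum_{t=1}^TL_t(\theta).
\]
Its worst-case regret $\mathcal R(T)$ is the supremum of $R(T)$ over all such losses.
\end{definition}

Our main result is proved, together with its corollary, in Appendix~\ref{app:upper}.

\begin{theorem}[Regret Bound]\label{thm:main}
Run InFOCUS with the tuning \eqref{eq:tune} and $\eta_t=\eta/\sqrt t$. For every $T$ and every loss sequence,
\begin{equation}\label{eq:adaptive}
R(T)\le\|c_T\|_1\Big[\Big(\frac{D_\infty^2}{2\eta}+3\eta\Big)\sqrt T+D_\infty\Lambda_T\Big].
\end{equation}
If $c_t\equiv\G\mathbf 1$, then moreover
\begin{equation}\label{eq:main}
R(T)\le\G\Big[\Big(\frac{D^2}{2\eta}+3d\eta\Big)\sqrt T+D_1\Lambda_T\Big].
\end{equation}
\end{theorem}

\begin{corollary}[Explicit Tunings]\label{cor:main}
In (a) and (b), take $c_t\equiv\G\mathbf 1$ and $\eta=D/\sqrt{6d}$.
\begin{enumerate}
\item[(a)] With constant attraction $\gamma_t\equiv\G/\eta$ and $\beta_{1,t}=\beta_{2,t}=1-1/\sqrt t$,
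\[R(T)\le(2+\sqrt6)\,\G D\sqrt{dT}.\]
\item[(b)] With constant momentum $\beta_{1,t}\equiv\beta$,
\[R(T)\le\sqrt6\,\G D\sqrt{dT}+(1-\beta)\G D_1T.\]
\item[(c)] Without knowing $\G$, take $c_t=\max\{\varepsilon\mathbf 1,|g_1|,\dots,|g_t|\}$ for any $\varepsilon>0$, $\beta_{1,t}=1-1/t$ and $\eta=D_\infty/\sqrt6$. Then
\[R(T)\le\sqrt{6T}\,D_\infty\sum_{i=1}^d\Big(\varepsilon+\max_{t\le T}|g_{t,i}|\Big).\]
\item[(d)] For $\mu$-strongly convex losses, take $\eta_t=\G/(\mu t)$, $\gamma_t\equiv\mu$ and $\beta_{1,t}=\beta_{2,t}=1-1/t$. Then
\[R(T)\le\frac{d\G^2}{2\mu}(4+3\ln T).\]
\end{enumerate}
\end{corollary}

One might hope to remove the linear term in (b) with a nonlinear attraction or a different average. The next theorem rules this out.

\begin{theorem}[Optimality Among Attraction Laws]\label{thm:inside}
Let $\F$ be a box with Euclidean projection $\Pi$, and fix any schedule $0\le\beta_{1,t}\le\beta<1$. Consider the update
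\[
\theta_{t+1}=\Pi(\theta_t-\eta_ts_t),\qquad s_t=\sign(m_t+a_t),
\]
where $a_t\in\mathbb R^d$ and $\eta_t\in[0,\infty)^d$ are arbitrary functions of $s_1,\dots,s_{t-1}$ and $\theta_1,\dots,\theta_t$. For every $T$,
\[
\mathcal R(T)\ge\G D_1\max\Big\{\sqrt{T/8},\ \frac{(1-\beta)T}{16}\Big\}.
\]
\end{theorem}

On cubes, the optimal regret in this class is therefore
\[
\Theta\big(d\G D_\infty(\sqrt T+(1-\beta)T)\big),
\]
uniformly in $d$, $T$ and $\beta$, and InFOCUS attains it. Regret $O(\sqrt T)$ requires the momentum to reach $1-O(T^{-1/2})$. Momentum alone is not enough, and attraction outside the sign does not help.

\begin{theorem}[Linear Regret of FOCUS]\label{thm:focus}
Run \eqref{eq:focus} with projection onto a box. For every $T$ and all deterministic schedules $\eta_t\ge0$, $\beta_{1,t},\beta_{2,t}\in[0,1)$ and $|\gamma_t|\le\gamma<1$, which may depend on $T$,
\[
\mathcal R(T)\ge\frac{1-\gamma}{300}\,\G D_1T.
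\]
\end{theorem}

Finally, we allow everything outside the sign to be redesigned. Call a method \emph{sign-reading with cap $\beta$} if $\theta_t\in\F$ and $\beta_{1,t}\in[0,\beta]^d$ are arbitrary deterministic functions of $\sign(m_1),\dots,\sign(m_{t-1})$, chosen with knowledge of $T$. This covers FOCUS with weight decay and any attraction strength. It also covers coordinatewise learning rates and momentum restarts driven by past signs.

\begin{theorem}[Exact Limit of Sign-Reading Methods]\label{thm:outside}
Let $\F$ be a box, $\beta\in[0,1)$ and $N=\min\{T,1/(1-\beta)\}$. Every sign-reading method with cap $\beta$ has
\[
\mathcal R(T)\ge\frac{\ln2}{2}\cdot\frac{\G D_1T}{\log_2N+\log_2(3+\ln N)+11}.
\]
As $N\to\infty$, the infimum over these methods satisfies, with an absolute implied constant,
\[
\inf\mathcal R(T)=\Big(\frac{(\ln2)^2}{2}+O\Big(\frac{\ln\ln N}{\ln N}\Big)\Big)\frac{\G D_1T}{\ln N}.
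\]
\end{theorem}

Thus, to reach average regret $\epsilon\G D_1$ on a cube, any sign-reading method needs both its memory and its horizon to be $e^{\Omega(1/\epsilon)}$. InFOCUS needs memory $O(1/\epsilon)$ and horizon $O(1/\epsilon^2)$. The lower bounds use only linear losses and are proved in Appendix~\ref{app:lower}. Appendix~\ref{app:match} completes the proof of Theorem~\ref{thm:outside}.

\section{Related works}\label{sec:relate}

{\bf Regret of sign methods} \citet{chzhen} add uniform noise inside the sign and recover the guarantee of gradient descent in expectation when $\G$ and $T$ are known. The closest result to Theorem~\ref{thm:main} is Theorem~1 of \citet{yu}. Their randomized method, analyzed without momentum, has expected regret at most $(2+\sqrt2)D_\infty\sqrt T\sum_iG_i$ when $\mathbb E\max_tg_{t,i}^2\le G_i^2$. We borrow their running maximum and weighted projection. Corollary~\ref{cor:main}(c) has the same adaptivity, is deterministic, holds on every loss sequence, and lowers the constant to $\sqrt6$.

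{\bf Error feedback} Storing and reinjecting the compression error \citep{seide} restores convergence of scaled sign methods \citep{karimireddy}, also with momentum \citep{parshakova}. \citet{yang} give regret bounds under compressed communication, including scaled signs. The scaled sign has a data-dependent size, while ours is exactly $\eta_t$ before projection. Our proof rests on the observation that attraction toward an EMA, placed inside the sign, is itself a leaky form of error feedback. The resulting recursion is a first-order sigma-delta modulator. Its stability argument is classical \citep{daubechies}, as is the loss of accuracy caused by leakage \citep{feely}. Online Frank--Wolfe \citep{hazankale} also adds a pull, toward the initial point, before choosing a direction, and has an $O(T^{3/4})$ guarantee.

{\bf Lower bounds} \citet[Theorem~10.1]{heilman} prove positive average regret for Signum with constant momentum and regularly decaying learning rates, with a constant that depends on the momentum. \citet{parshakova} prove nonconvergence on a fixed nonsmooth function and note that momentum schedules are not covered. In the online setting, Theorem~\ref{thm:focus} covers all schedules and horizons, includes attraction, and has a constant independent of the momentum. \citet{ranking} prove a $\tilde\Omega(T)$ bound for learning from nearly noiseless rankings of time-averaged utilities. With two actions, this corresponds to reading signs with $\beta_{1,t}=1-1/t$. Theorem~\ref{thm:outside} shares their idea of logarithmically many indistinguishable sequences. It treats adaptive and capped momentum and determines the leading constant.

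\section{Discussion}\label{sec:discuss}

Momentum and attraction do different jobs in InFOCUS. Momentum records how far the gradients have asked the parameters to move, and the offset $\theta_t-\hat\theta_t$ records how far they have moved. The sign of the combination corrects the difference. Theorems~\ref{thm:inside} and~\ref{thm:focus} show that dropping either record leads to linear regret.

These are worst-case results for convex losses. They do not contradict the GPT-2 measurements of \citet{focus}, and we have not tested InFOCUS empirically. The lower bounds concern deterministic methods, and the upper bound ties the two decay rates through \eqref{eq:tune}. The behavior with freely chosen decay rates remains open.

\appendix

\section{Convergence proof}\label{app:upper}

For InFOCUS with the tuning \eqref{eq:tune}, define
\[
r_t=\theta_t-\hat\theta_t,\qquad P_t=W_t(m_t+\gamma_tr_t),\qquad s_t=\sign(P_t),\qquad E_t=P_t-c_ts_t .
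\]
Put $E_0=0$ and $\rho_1=1$. Note that $\tilde\theta_{t+1}=\theta_t-\eta_ts_t$.

\begin{lemma}[Force bound]\label{lem:force}
For all $t\ge1$, we have $P_t=\rho_tE_{t-1}+g_t$, $|P_t|\le2c_t$ and $|E_t|\le c_t$.
\end{lemma}
\begin{proof}
Since $r_1=0$, we have $P_1=g_1$. For $t\ge2$, the algorithm gives
\[
r_t=\beta_{2,t}(\theta_t-\bar\theta_{t-1})=\beta_{2,t}(\tilde\theta_t-\hat\theta_{t-1})=\beta_{2,t}(r_{t-1}-\eta_{t-1}s_{t-1}).
\]
By \eqref{eq:tune}, $\gamma_tr_t=\beta_{1,t}(\gamma_{t-1}r_{t-1}-c_{t-1}s_{t-1}/W_{t-1})$. Adding the momentum recursion yields
\[
m_t+\gamma_tr_t=\frac{\beta_{1,t}E_{t-1}}{W_{t-1}}+\frac{g_t}{W_t}.
\]
Multiplying by $W_t$ proves the identity. If $|E_{t-1}|\le c_t$, then $|P_t|\le2c_t$, and so $|E_t|=\big||P_t|-c_t\big|\le c_t\le c_{t+1}$. The bounds follow by induction.
\end{proof}

\begin{lemma}[Linearized regret]\label{lem:master}
Let $\theta^*\in\F$, $v_t=\theta_t-\theta^*$ and $C=\|c_T\|_1$. With the convention $c_0/\eta_0=0$,
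\begin{equation}\label{eq:master}
\sum_{t=1}^T\langle g_t,v_t\rangle\le
\frac12\sum_{t=1}^T\sum_{i=1}^d\Big(\frac{c_{t,i}}{\eta_t}-\frac{c_{t-1,i}}{\eta_{t-1}}\Big)v_{t,i}^2
+\frac C2\Big(3\sum_{t=1}^T\eta_t+\eta_T\Big)
+\sum_{t=2}^T(1-\rho_t)\langle c_T,|v_t|\rangle .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta_t=\theta_t-\theta_{t+1}$. Substitute $g_t=P_t-E_{t-1}+(1-\rho_t)E_{t-1}$, shift the index in the second term, and use $P_t-E_t=c_ts_t$. This gives
\begin{equation}\label{eq:parts}
\sum_t\langle g_t,v_t\rangle=\sum_t\big[\langle P_t,\Delta_t\rangle+\langle c_ts_t,v_{t+1}\rangle\big]+\langle E_T,v_{T+1}\rangle+\sum_t(1-\rho_t)\langle E_{t-1},v_t\rangle .
\end{equation}
By Lemma~\ref{lem:force}, the last sum is at most the last sum of \eqref{eq:master}.

The optimality condition for $\Pi_t$ is $\langle c_t(\Delta_t-\eta_ts_t),v_{t+1}\rangle\ge0$. Hence
\[
\langle c_ts_t,v_{t+1}\rangle\le\frac{\|v_t\|_t^2-\|v_{t+1}\|_t^2-\|\Delta_t\|_t^2}{2\eta_t}.
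\]
The projection is nonexpansive and fixes $\theta_t$, so $y=\|\Delta_t\|_t\le\eta_t\sqrt C$. Cauchy--Schwarz and $|P_t|\le2c_t$ then give
\[
\langle P_t,\Delta_t\rangle-\frac{y^2}{2\eta_t}\le2\sqrt C\,y-\frac{y^2}{2\eta_t}\le\frac32\eta_tC.
\]
Similarly, $|E_T|\le c_T$ gives $\langle E_T,v_{T+1}\rangle-\|v_{T+1}\|_T^2/(2\eta_T)\le\eta_TC/2$. Insert these three estimates into \eqref{eq:parts} and collect the coefficients of $v_{t,i}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta^*$ to be the best comparator. By convexity, $R(T)$ is at most the left side of \eqref{eq:master}. We bound the three terms on the right.

Since $c_t/\eta_t$ is nondecreasing, the first term is at most $CD_\infty^2/(2\eta_T)$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$, the second is at most $3C\eta\sqrt T$. The third is at most $CD_\infty\Lambda_T$. This proves \eqref{eq:adaptive}.

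If $c_t\equiv\G\mathbf 1$, then $C=d\G$, the first term is at most $\G D^2/(2\eta_T)$, and the third is at most $\G D_1\Lambda_T$. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In (a), \eqref{eq:tune} holds with $W_t=\sqrt t$. Here $1-\rho_t\le1/\sqrt t$, so $\Lambda_T\le2\sqrt T$. In (b) we have $\rho_t=\beta$, and in (c) we have $\rho_t=1$. Substitution into Theorem~\ref{thm:main} gives these three bounds.

In (d), \eqref{eq:tune} holds with $c_t\equiv\G\mathbf 1$ and $\rho_t=1$. The first term of \eqref{eq:master} equals $\frac\mu2\sum_t\|v_t\|_2^2$, which strong convexity cancels as in \citet{hak}. The second is at most $d\G^2(4+3\ln T)/(2\mu)$.
\end{proof}

\section{Lower bound proofs}\label{app:lower}

Let the box have half-widths $\sigma_i$, so that $\sum_i\sigma_i=D_1/2$. Rescale each side to $[-1,1]$, call the rescaled iterate $x_t$, and measure gradients and momenta in units of $\G$. Then
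\begin{equation}\label{eq:norm}
R(T)\le\G\sum_{i=1}^d\sigma_i\max_{z=\pm1}\sum_{t=1}^Tg_{t,i}(x_{t,i}-z),
\end{equation}
with equality for linear losses. Each construction below runs in all coordinates at once, and we omit the index $i$. A bound valid in every coordinate is multiplied by $\G D_1/2$. We write $\beta_t$ for $\beta_{1,t}$.

\subsection{Attraction inside the sign}

\begin{proof}[Proof of Theorem~\ref{thm:inside}]
The first bound is standard. For independent uniform $g_t\in\{\pm1\}$, the expected regret in a coordinate is $\mathbb E|\sum_tg_t|\ge\sqrt{T/2}$, by Khintchine's inequality.

For the second, put $b_t=\beta_t/(1-\beta_t)$ for $t\le T$, $b_{T+1}=0$ and $w_t=1+b_t-b_{t+1}$. Then $\sum_tw_t\ge T$. As in \citet{alacaoglu}, write $g_t=m_t+b_t(m_t-m_{t-1})$. Summation by parts gives
\begin{equation}\label{eq:twin}
\sum_tg_t(x_t-z)=\sum_tm_t(A_t-w_tz),\qquad A_t=w_tx_t+b_{t+1}(x_t-x_{t+1}).
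\end{equation}

Let $\epsilon=(1-\beta)/8$, and measure $a_t$ in units of $\G$. We build two momentum sequences $m_t^\pm=\nu_t\pm\epsilon$, $t\ge1$, that produce the same trajectory. Given the common past, set
\[
\nu_t=\begin{cases}0,&|a_t|>\epsilon,\\ 3\epsilon\sign(w_tx_t),&|a_t|\le\epsilon.\end{cases}
\]
Both sequences give $s_t=\sign(a_t)$ in the first case and $s_t=\sign(\nu_t)$ in the second. Since $|m_t^\pm|\le4\epsilon$, the gradients $(m_t^\pm-\beta_tm_{t-1}^\pm)/(1-\beta_t)$ that generate them lie in $[-1,1]$.

The update satisfies $s_t(x_t-x_{t+1})\ge0$, so $\nu_tA_t\ge0$. Add \eqref{eq:twin} for $m^+$ with $z=-1$ and for $m^-$ with $z=1$. The result is
\[
2\sum_t\nu_tA_t+2\epsilon\sum_tw_t\ge2\epsilon T.
\]
One of the two sequences therefore has regret at least $\epsilon T$. We may choose it separately in each coordinate, because the choice does not affect the trajectory.
\end{proof}

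\subsection{Pulses hidden from the sign}

Consider a sign-reading method. We first prescribe its signs $s_t=\sign(m_t)$, round by round, and choose the gradients afterward. The prescribed signs determine all $x_t$ and $\beta_t$.

Call $g\in[-1,1]^T$ \emph{compatible} if its momentum, computed with these $\beta_t$, has $s_tm_t\ge0$ for all $t$. Some $g'\in[-1,1]^T$ satisfies all these inequalities strictly: take a small positive multiple of $(s_t-\beta_ts_{t-1})/(1-\beta_t)$, with $s_0=0$. By induction on $t$, the gradients $(1-\epsilon)g+\epsilon g'$ make the method follow the prescribed signs. Letting $\epsilon\downarrow0$ shows that compatible sequences give valid lower bounds on $\mathcal R(T)$.

We partition the rounds into intervals called \emph{phases}, separately in each coordinate. A \emph{pulse} of a phase is a compatible sequence whose gradients and momenta vanish in all rounds outside that phase. Its \emph{score} is
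\[
S=\tfrac12\big(f(-1)_++f(1)_+\big),\qquad f(z)=\sum_tg_t(x_t-z),\qquad y_+=\max\{y,0\}.
\]

\begin{lemma}[Adding pulses]\label{lem:add}
If every phase has a pulse with score at least $\kappa$ times the length of the phase, then $\mathcal R(T)\ge\kappa\G D_1T/2$.
\end{lemma}
\begin{proof}
In each coordinate, for one of $z=\pm1$, the values $f(z)_+$ sum over the phases to at least $\kappa T$. Add the pulses with $f(z)>0$. Their supports are disjoint, so the sum is compatible. Now apply \eqref{eq:norm}.
\end{proof}

\begin{lemma}[Pulse scores]\label{lem:pulse}
Let $I$ be an interval of $k$ rounds in a phase, and let $u$ be the mean of $x_t$ on $I$. Suppose that $s_t=1$ from the start of $I$ to the end of the phase.
\begin{enumerate}
\item[(i)] If the phase ends at $T$, it has a pulse with $S\ge k(1+u)/2$.
\item[(ii)] If the phase contains an interval $J$ of $k$ rounds after $I$, with mean $v$, it has a pulse with
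\[S\ge\frac{k(u-v)}{1+\max\{|u|,|v|\}}.\]
\item[(iii)] If in (ii) all $\beta_t\le\beta$ and $\beta^k\le\frac12$, that pulse also has $S\ge k(1+u-4\beta^k)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $g=\mathbf 1_I$.

For (ii), let $A\ge0$ and $B>0$ be the momenta generated by $\mathbf 1_I$ and $\mathbf 1_J$ at the last round of $J$. Set $(a,b)=(B,A)/\max\{A,B\}$ and $g=a\mathbf 1_I-b\mathbf 1_J$. The momentum is nonnegative before $J$ and zero at its end. If it became negative inside $J$, then $b>0$ and it would stay negative through $J$, which is impossible. So $g$ is a pulse, and
\[
f(z)=k\,[a(u-z)-b(v-z)].
\]
If $a=1$, then $f(v)=k(u-v)$. Otherwise $b=1$ and $f(u)=k(u-v)$. Since $f$ is affine, $f(z)\le(1+|z|)S$ on $[-1,1]$, and (ii) follows.

For (iii), we have $A\le\beta^k$ and $B\ge1-\beta^k$. Thus $a=1$, $b\le2\beta^k$ and $f(-1)\ge k(1+u-4\beta^k)$.
\end{proof}

The same statements hold for $s_t=-1$ after replacing $x$ by $-x$.

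\subsection{FOCUS with arbitrary schedules}

\begin{proof}[Proof of Theorem~\ref{thm:focus}]
Put $h_t=\eta_t/\sigma_i$. Before clipping, the iterate moves in direction $-s_t$ by a distance between $(1-\gamma)h_t$ and $2h_t$.

At the start of a phase, cut all remaining rounds into consecutive shortest blocks with $\sum h_t\ge2/(1-\gamma)$, allowing the last block to be incomplete. A complete block on which $s_t=1$ takes the iterate to $-1$. Let the block lengths be $\ell_1,\dots,\ell_n$, and put $\ell_{n+1}=0$. Let $j$ be the first index with $\ell_{j+1}\le2\ell_j$. The earlier lengths more than double at each step, so $\ell_1+\dots+\ell_{j+1}\le4\ell_j$.

For $t$ in block $j$, let $H_t$ be the sum of $h_{t'}$ over the earlier rounds of that block. Then $\lfloor4H_t\rfloor$ takes at most $K=\lceil8/(1-\gamma)\rceil$ values. It is therefore constant on an interval $I$ of length $k\ge\ell_j/K$. On $I$, the iterate stays within $\frac12$ of its first value.

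End the phase $k$ rounds after block $j+1$, or at $T$ if there are not that many rounds. Its length is at most $(4K+1)k\le37k/(1-\gamma)$. Prescribe arbitrary signs before $I$. At the first round of $I$, choose the sign so that $s_tx_t\ge0$, and keep it to the end of the phase. By symmetry assume that it is $1$. Then $u\ge-\frac12$.

If the $k$ rounds after block $j+1$ exist, then that block is complete and $x_t=-1$ on these rounds. Lemma~\ref{lem:pulse}(ii) gives $S\ge k/4$. Otherwise the phase ends at $T$, and Lemma~\ref{lem:pulse}(i) gives $S\ge k/4$. Lemma~\ref{lem:add} now applies with $\kappa=(1-\gamma)/148$.
\end{proof}

\subsection{All sign-reading methods}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:outside}]
Set
\[
h=\lceil\log_2(N(3+\ln N))\rceil,\qquad \tau=\frac{\ln2}{h+8},\qquad \Phi(x)=\int_0^x\frac{dy}{1+|y|}.
\]
At the start of each phase choose the sign so that $s_tx_t\ge0$, and keep it throughout the phase. By symmetry assume that it is $1$. Let $u_k$ be the mean of the first $k$ iterates of the phase, so $u_1\ge0$.

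For $k=1,2,4,\dots,2^h$, say that a \emph{drop} occurs at length $2k$ if $\Phi(u_k)-\Phi(u_{2k})\ge\tau$. End the phase at the first drop, at length $2^{h+1}$, or at round $T$, whichever comes first. This rule uses no future iterates, so it can run in all coordinates at once.

If $k\le2^h$ is a power of two and no drop occurs up to length $k$, then $\Phi(u_k)\ge-h\tau$. Since $\Phi'\le1$ and $\Phi(-1)=-\ln2$,
\begin{equation}\label{eq:gap}
1+u_k\ge\ln2-h\tau=8\tau .
\end{equation}
There are three cases.

\emph{The phase ends with a drop $\delta\ge\tau$ at length $2k$.} Put $u=u_k$ and $y=u_k-u_{2k}>0$. The second half of the phase has mean $v=u-2y$. By the mean value theorem, $\delta=y/(1+|\xi|)$ for some $\xi\in[v,u]$. Since $\max\{|u|,|v|\}\le|\xi|+2y$, Lemma~\ref{lem:pulse}(ii) gives
\[
\frac S{2k}\ge\frac{y}{1+|\xi|+2y}=\frac{\delta}{1+2\delta}\ge\frac\tau{1+2\tau}.
\]

\emph{The phase reaches length $2k=2^{h+1}$ without a drop.} Then $N<T$, so $N=1/(1-\beta)$. From $h\le1+\log_2(3N^2)$ we get $h+8\le13N$. Hence $\beta^k\le e^{-k/N}\le e^{-3}/N\le\tau$. Lemma~\ref{lem:pulse}(iii) and \eqref{eq:gap} give $S/(2k)\ge\tau$.

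\emph{The phase ends at $T$ with length $n<2^{h+1}$ and no drop.} Let $k$ be the largest power of two not exceeding $n$. Lemma~\ref{lem:pulse}(i) and \eqref{eq:gap} give $S\ge4\tau k\ge2\tau n$.

Lemma~\ref{lem:add} applies with $\kappa=\tau/(1+2\tau)\ge\ln2/(h+10)$, which proves the bound.
\end{proof}

\section{A matching sign-reading method}\label{app:match}

We keep the normalization \eqref{eq:norm} and treat each coordinate separately. The method moves toward an endpoint logarithmically in the time since the last sign change. Its momentum coefficient is chosen so that this motion costs regret against only one of the two endpoints. The two costs are then balanced by the usual reduction from approachability to online gradient descent \citep{abernethy}.

\begin{lemma}[Balancing function]\label{lem:q}
For every $\pi\in[0,1]$ there is $q=q(\pi)\in[\frac14,\frac34]$, with $q(\frac12)=\frac12$, such that
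\[
2\pi\ln\frac1q\le\ln2,\qquad 2(1-\pi)\ln\frac1{1-q}\le\ln2 .
\]
\end{lemma}
\begin{proof}
For $\pi\ge\frac12$ take $q=2^{-1/(2\pi)}\in[\frac12,\frac34]$, which makes the first inequality an equality. The derivative of $\ln q\,\ln(1-q)$ has the sign of $(1-q)\ln(1-q)-q\ln q$. This expression is convex on $[\frac12,1]$ and vanishes at both ends, so it is nonpositive. Thus $\ln q\,\ln(1-q)\le(\ln2)^2$, and
\[
2(1-\pi)\ln\frac1{1-q}\le4\pi(1-\pi)\ln2\le\ln2 .
\]
For $\pi<\frac12$ take $q(\pi)=1-q(1-\pi)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:outside}]
Let $N$ be large, and set
\[
\lambda=\ln N,\qquad k_0=\lceil\lambda^2\rceil,\qquad k_1=\lfloor N/\lambda^2\rfloor,\qquad H=\ln(k_1/k_0)=\lambda-O(\ln\lambda).
\]
Let $\phi(k)$ be $\ln(k/k_0)/H$ clipped to $[0,1]$.

\emph{The method.} A \emph{run} is a maximal interval of rounds with the same momentum sign. Run $j$ has length $\ell_j$ and is \emph{long} if $\ell_j>k_0$. Put $n_j=\min\{\ell_j,2k_1\}$. The run uses parameters $q_j=q(\pi_j)$ and $p_j=1-q_j$, where $\pi_1=\frac12$.

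A long positive run has charge $w_j^+=2n_j\ln(1/q_j)$. A long negative run has charge $w_j^-=2n_j\ln(1/p_j)$. All other charges are zero. When the sign changes, set
\[
\pi_{j+1}=\Pi_{[0,1]}\Big(\pi_j+\frac\lambda N(w_j^+-w_j^-)\Big).
\]
Start with $y_1^\pm=\frac12$. If round $t$ is the $k$th round of run $j$, set
\[
(y_{t+1}^+,y_{t+1}^-)=
\begin{cases}
(q_j^{\phi(k)}-q_j,\ q_j)&\text{in a positive run},\\
(p_j,\ p_j^{\phi(k)}-p_j)&\text{in a negative run}.
\end{cases}
\]
With $Y_t=y_t^++y_t^-\in[\frac14,1]$, use
\[
x_t=\frac{y_t^+-y_t^-}{Y_t},\qquad \beta_t=1-\frac1{NY_t}\in[0,\beta].
\]
This is a sign-reading method with cap $\beta$. We bound its regret against $z=-1$. The argument for $z=1$ is symmetric.

\emph{Decomposition.} Put $M_t=Nm_t$. Then
\begin{equation}\label{eq:M}
M_t=\beta_tM_{t-1}+\frac{g_t}{Y_t}=M_{t-1}+\frac{g_t-m_{t-1}}{Y_t}.
\end{equation}
In particular, $|M_t|\le4k$ at the $k$th round of a run. Since $Y_t(x_t+1)=2y_t^+$, summation by parts gives
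\begin{equation}\label{eq:decomp}
\sum_tg_t(x_t+1)=\sum_tm_{t-1}(x_t+1)+2M_Ty_{T+1}^++2\sum_tM_t(y_t^+-y_{t+1}^+).
\end{equation}
Once a positive run has lasted $k_1$ rounds, $y^+=0$ and $x=-1$. The first two terms on the right are therefore at most $8k_1T/N+8k_1=O(T/\lambda^2)$.

In the last term, the first round of a run contributes zero unless the previous run was long, and then it contributes at most $8$. These rounds total at most $8T/k_0=O(T/\lambda^2)$. All other nonzero contributions come from positions $k_0<k\le k_1$ in long positive runs. Those in the final run total at most $8k_1=O(T/\lambda^2)$.

\emph{A completed long positive run.} Omit its index $j$, and let $M(k)$ be the value of $M$ at its $k$th round. Put $A_k=M(k)q^{\phi(k-1)}\ge0$. Position $k$ contributes
\[
2M(k)\big(q^{\phi(k-1)}-q^{\phi(k)}\big)\le\frac{2\ln(1/q)}{H}\cdot\frac{A_k}{k-1}.
\]
The round after position $i$ has $Y=q^{\phi(i)}$. Summing \eqref{eq:M} from the start of the run gives $M(k)\le4+(k-1)q^{-\phi(k-1)}$, so $A_k\le k+3$.

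If $k>n/2$, then $\ell=n<2k_1$, and we can also sum from the end of the run. We have $M(\ell+1)\le0$, and $|m_t|\le8/\lambda^2$ throughout the run. Hence \eqref{eq:M} gives
\[
M(k)\le(\ell+1-k)(1+8/\lambda^2)\,q^{-\phi(\ell)} .
\]
Since $\ell\le4(k-1)$, we have $\phi(\ell)-\phi(k-1)\le(\ln4)/H$. It follows that $A_k\le(1+O(1/\lambda))(n+1-k)$.

Use the first bound for $k\le n/2$ and the second for $k>n/2$. Because $n>k_0\ge\lambda^2$,
\[
\sum_{k_0<k\le\min\{\ell,k_1\}}\frac{A_k}{k-1}
\le\big(1+O(1/\lambda)\big)\Big(\frac n2+\sum_{n/2<k\le n}\frac{n+1-k}{k-1}\Big)
=\big(1+O(1/\lambda)\big)\,n\ln2 .
\]
The run therefore contributes at most $(1+O(1/\lambda))\,w_j^+(\ln2)/H$.

\emph{Total charge.} Lemma~\ref{lem:q} gives $\pi_jw_j^++(1-\pi_j)w_j^-\le n_j\ln2$. Each charge is at most $3n_j$, so $\sum_j(w_j^+-w_j^-)^2\le18k_1T$. Expanding $(1-\pi_{j+1})^2$ and telescoping gives
\[
\sum_j(1-\pi_j)(w_j^+-w_j^-)\le\frac N{2\lambda}+\frac{9\lambda k_1T}{N}=O(T/\lambda).
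\]
Adding these estimates yields $\sum_jw_j^+\le T\ln2+O(T/\lambda)$.

Substitution into \eqref{eq:decomp} bounds the regret in each coordinate by $(1+O(1/\lambda))(\ln2)^2T/H$. Since $H=\lambda-O(\ln\lambda)$, the result follows from \eqref{eq:norm}.
\end{proof}

\end{document}
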